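# Multi-Dimensional Unlimited Sampling and the Price of Causal Folding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one dimension, hysteresis folds a signal as rarely as possible. The multi-dimensional modulo-hysteresis operator of Florescu and Bhandari applies hysteresis in parallel bands, which also creates discontinuities between bands. We ask how small a causal encoder can keep the total area of all discontinuities, relative to the offline minimum. We consider bandlimited inputs in dimension $D\ge2$ and a sensor that is $n$ bands wide in each transverse direction. Encoders are deterministic, start at rest, use residuals that are constant on cubic cells, observe the input through range comparators, and buffer $L$ rows of cells. For $1\le L\le n/2$, we prove that the optimal worst-case ratio is $\Theta(\log(n/L))$, with constants depending only on $D$. Every encoder that treats the bands independently has infinite ratio. The upper bound is attained by a new multiscale modulo-hysteresis operator, which retains exponential robustness to Gaussian noise.

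## 1. Introduction

The Unlimited Sensing Framework (USF) avoids saturation by folding the input into $[-\lambda,\lambda]$ before it is sampled [1]. The decoder has to find the piecewise constant *residual* that was subtracted. Several recovery methods rely on this residual having few jumps [4, 5, 6].

### 1.1. Hysteresis in the USF

Hysteresis separates consecutive folds in time [2]. Florescu and Bhandari [3] extended it to $D$ dimensions. They divide the domain into bands parallel to the first axis, and fold a whole cross-section of a band by a step $h<2\lambda/3$ whenever its output reaches $\pm\lambda$. Averaging across the band then suppresses noise.

**Motivation.** Since $h<2\lambda$, several residual values keep the output in range, so the encoder has a choice. In one dimension the best choice is to wait until a fold is forced. In higher dimensions, waiting has a cost. Two neighboring bands can settle at different residuals, and the *seam* between them can remain long after the signal has died out. Closing it takes folds that the input did not force. It is therefore natural to ask what replaces the optimality of hysteresis when $D\ge2$. Geometrically, one must build a nearly minimal surface between obstacles that are revealed by a moving hyperplane.

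**Contributions.** In the model of Section 2, we obtain the following.

- **C₁)** The operator of [3] can leave permanent seams, and every band-by-band encoder has infinite ratio to the optimum.
- **C₂)** We construct a deterministic encoder with ratio $O(1+\log(n/L))$, uniformly in the duration of the record.
- **C₃)** We prove a matching lower bound for deterministic encoders when $L\le n/2$. A version of it holds for encoders that read amplitudes with arbitrarily small error.
- **C₄)** We verify that noise-robust reconstruction remains possible.

**Related work.** Recent USF models treat general folding transients in one dimension [7] and vector-valued amplitudes folded modulo a lattice [8]. We know of no earlier comparison between causal and optimal fold area. The one-dimensional rule is a discrete play operator [9]. The offline problem reduces to minimum cuts by a standard level-set decomposition [10], which we also use. Online optimization with spatial and temporal coupling is studied in [11] under strong convexity and smoothness assumptions, both of which fail here.

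Our lower bound adapts the nested adversary of Meyerson's parking permit problem [12]; see [13] for a related geometric lower bound. Our upper bound uses a Vitali selection with a time lag, a device from the theory of parabolic maximal functions [14].

**Notation.** Let $d=D-1\ge1$. We work in the lattice coordinates of [3], with $x_1$ as time and $e_1,\dots,e_D$ as unit vectors. The space $\mathsf{PW}_\Omega$ consists of the real $L^2$ functions with spectrum in $\prod_i(-\Omega_i,\Omega_i)$, and $\Omega_{\min}=\min_i\Omega_i$. Logarithms are to base 2. Positive constants $c_D,C_D$ depend only on $D$ and may change between lines.

## 2. Modulo acquisition and fold count

### 2.1. Admissible residuals

Fix $0<h<2\lambda/3$ and a band width $B$. Let $\mathcal C$ be the set of $f\in\mathsf{PW}_\Omega$ satisfying the condition of [3, Prop. 5],

$$\|f\|_\infty B\sqrt D\,\|\Omega\|_2<\min\{h/2,\;2\lambda-3h\}.\tag{1}$$

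We assume throughout that (1) holds with $\lambda$ in place of $\|f\|_\infty$. Otherwise no input in $\mathcal C$ needs folding.

A *cell* $p=(t,b)\in\mathbb Z\times\{0,\dots,n-1\}^d$ represents the cube $B(p+[0,1)^D)$. It lies in *row* $t$ and *band* $b$. Range comparators determine the integer interval

$$I_p=\{j\in\mathbb Z:\ |f-hj|\le\lambda\text{ throughout }p\}.$$

By (1) and Bernstein's inequality, $f$ varies by less than $h/2$ on a cell, so $I_p\ne\emptyset$.

An integer array $m$ is *admissible* if $m_p\in I_p$ for $t\ge0$ and $m_p=0$ for $t<0$. The folded output on $p$ is $f-hm_p$. For a set $S$ of cells, put

$$F(m;S)=\sum_{\{p,p'\}\subset S\text{ adjacent}}|m_p-m_{p'}|,\qquad F_T(m)=F(m;\{t<T\}).$$

We call $F_T$ the *fold count*. The area of the discontinuities, counted with multiplicity and including seams, is $B^dF_T(m)$. Let $F_T^*(f)$ be the minimum of $F_T$ over admissible arrays.

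**Remark 1 (Curved folds).** Let $\tilde m(x)$ be any integer-valued function of locally bounded variation that vanishes for $x_1<0$ and satisfies $|f-h\tilde m|\le\lambda-h/2$ for $x_1\ge0$. For each $\xi\in[0,B)^D$, the array $\tilde m(Bp+\xi)$ is admissible. Averaging over $\xi$ gives $B^dF_T^*\le\sum_i|\partial_i\tilde m|$, where the variation is taken over the part of the sensor with $x_1<TB$. Our upper bound therefore also applies against arbitrary fold surfaces with threshold $\lambda-h/2$.

### 2.2. Problem formulation

**Definition 1 (Buffered encoder).** An *encoder with buffer $L\ge1$* is a deterministic rule producing an admissible array whose row $t$ depends only on the intervals $I_p$ in rows $0,\dots,t+L-1$. It has *ratio* $\rho$ if

$$F_T(m)\le\rho\,F^*_{T+L-1}(f)\qquad\text{for all }f\in\mathcal C,\ T\ge1.$$

The case $L=1$ is causal at the resolution of one row. Some restriction on what the encoder sees is necessary, because the exact past of a bandlimited function determines its future. Theorem 3 treats an alternative to comparators.

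### 2.3. Previous approaches

**Proposition 1 (One band).** *For $n=1$, the hysteresis rule, which takes $m_t$ to be the point of $I_t$ nearest to $m_{t-1}$, has ratio $1$.*

*Proof.* For admissible $v$, the value $m_t$ lies between $m_{t-1}$ and $v_t$. Thus

$$|m_t-m_{t-1}|+|m_t-v_t|\le|m_{t-1}-v_{t-1}|+|v_t-v_{t-1}|.$$

Summing over $t$ proves the claim. ∎

This classical property does not survive the addition of a second band.

**Proposition 2 (Permanent seams).** *Let $n\ge2$.*

*(a) For some $f\in\mathcal C$, the operator of [3, Def. 2] assigns different residuals to two adjacent bands at all large times, although $\sup_TF_T^*(f)<\infty$.*

*(b) An encoder in which each band uses only its own intervals has infinite ratio, for every $L$.*

The proof is in Section 6.3.

## 3. Multiscale modulo-hysteresis

### 3.1. A binary rule

We begin with an auxiliary problem. Each cell with $t\ge0$ carries a preferred value $y_p\in\{0,1\}$ and a weight $w_p\in[0,1]$. Binary arrays vanish for $t<0$ and have cost

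$$J_T(u)=F_T(u)+\sum_{0\le t<T}w_p|u_p-y_p|,$$

where the sum runs over all cells $p$ in the indicated rows.

Let $n=2^{K-1}$. Consider the dyadic cubes $Q=[t_Q,t_Q+\ell)\times q$ of cells, with $t_Q\ge0$ and side $\ell=\ell(Q)\in\{1,2,4,\dots,n\}$. Let $\hat q$ be the dyadic parent of $q$, with $\hat q=q$ if $\ell=n$. The *history* of $Q$ is

$$H(Q)=[t_Q-5\ell,\ t_Q+\ell)\times\hat q.$$

A *node* is a dyadic cube or the *root*. The root contains every cell and is regarded as larger than every cube, although we set $\ell(\mathrm{root})=n$. Put

$$A=60\cdot2^d,\qquad\theta_Q=\ell(Q)^d/K.$$

**Definition 2 (Binary multiscale hysteresis).** Each node has a state $s_Q\in\{0,1\}$ and a counter $S_Q$, both initially $0$. Visit the cells with $t\ge0$ in lexicographic order $\prec$. At cell $p$, do the following.

1. Call a cube $Q$ *active* if $\sum_{p'\in H(Q),\,p'\prec p}\nu_{p'}\ge A\ell(Q)^d$. The root is always active. The *owner* of $p$ is the smallest active node containing $p$.
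2. If $Q$ is the owner, output $u_p=s_Q$ and record the *error* $\nu_p=w_p|u_p-y_p|$. Errors in rows $t<0$ are zero.
3. Add $(2y_p-1)\nu_p$ to $S_Q$. Set $s_Q=1$ if $S_Q\ge\theta_Q+1$, and $s_Q=0$ if $S_Q\le1$. Otherwise keep $s_Q$.

Each node is thus a two-state hysteresis element, and control passes to finer nodes where errors accumulate. Activation and switching each cost $O(K)$ per unit of error. The small threshold $\theta_Q$ keeps the two kinds of error nearly balanced, so that the total error carries no factor of $K$.

**Proposition 3 (Binary guarantee).** *For every $T$ and every binary array $v$, the total error $\nu$ in rows $t<T$ satisfies*

$$F_T(u)\le2DK\nu,\qquad\nu\le49A\,J_T(v).$$

*In particular, $J_T(u)\le C_DK\,J_T(v)$.*

The proof is in Section 6.1.

### 3.2. The proposed operator

Assume first that $L\le n$ are powers of two. For integers $a$ and $j\neq0$, let $[a]_j=\mathbb 1_{a\ge j}$ if $j>0$, and $[a]_j=\mathbb 1_{a\le j}$ if $j<0$. A binary array is *feasible at level $j$* if its value at each cell $p$ with $t\ge0$ belongs to $\{[a]_j:a\in I_p\}$.

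Group the cells into dyadic *blocks* $P$ of side $L$. For $c\in\{0,1\}$, let $\partial_P(u,c)$ be the sum of $|u_p-c|$ over the cells of each of the $2D$ faces of $P$, counted with multiplicity.

**Definition 3 (Multiscale modulo-hysteresis).** For each level $j\ne0$, do the following.

1. For each block and each $c\in\{0,1\}$, compute
$$g_P(c)=\min\{F(u;P)+\partial_P(u,c):\ u\text{ feasible on }P\}.$$
2. Let $y_P$ minimize $g_P$, and set $w_P=|g_P(0)-g_P(1)|/(2DL^d)\in[0,1]$.
3. Run Definition 2 on the lattice of blocks, obtaining values $U_P$.
4. Fill each block with a minimizer for $g_P(U_P)$, obtaining an array $u^j$.

The residual is $m=\sum_{j>0}(u^j-u^{-j})$. Ties are broken by a fixed rule.

For general $L\le n$, round $L$ down to a power of two. Extend the intervals by reflection in each transverse direction until the width is a power of two, and restrict the output to the original sensor.

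**Theorem 1 (Fold count guarantee).** *For $1\le L\le n$, Definition 3 gives an encoder with buffer $L$ and ratio at most $C_D(1+\log(n/L))$.*

The proof is in Section 6.2.

## 4. Limits of causal folding

**Theorem 2 (Matching lower bound).** *For $1\le L\le n/2$, every encoder with buffer $L$ has ratio at least $c_D\log(n/L)$.*

Hence the optimal ratio is $\Theta(\log(n/L))$. A ratio bounded independently of $n$ is achievable exactly when the buffer is at least a fixed fraction of the sensor width.

The inputs used for Theorem 2 stay very close to the threshold. The next result shows that the logarithm is not an artifact of comparators.

**Theorem 3 (Encoders that read amplitudes).** *There is $C_D$ such that the following holds with $L_0=\lceil C_D/(B\Omega_{\min})\rceil$. Fix any $\delta>0$. Suppose a deterministic encoder is given an arbitrary function $\tilde f$ with $\|\tilde f-f\|_\infty\le\delta$, chooses row $t$ from the values of $\tilde f$ on $0\le x_1<(t+L)B$, and must be admissible for $f\in\mathcal C$. If $L+L_0\le n/2$, its worst-case ratio is at least $c_D\log(n/(L+L_0))$.*

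Both proofs are in Section 6.3.

## 5. Input reconstruction

The averaging idea of [3] applies to any admissible array, including ours.

**Proposition 4 (Noisy reconstruction).** *Let $f\in\mathcal C$ and let $m$ be admissible. Sample the output with periods dividing $B$, with $N$ samples per cell, and add independent $\mathcal N(0,\sigma^2)$ noise. In rows $0\le t<T$, the noisy unfolded samples can be recovered up to a common multiple of $h$ with probability at least*

$$1-Tn^d\exp\!\big(-Nh^2/(196\sigma^2)\big).$$

*Proof.* The sample means of adjacent cells $p,p'$ differ by $h(m_{p'}-m_p)$, plus an input term, plus a Gaussian of variance $2\sigma^2/N$. By Bernstein's inequality and (1), the input term has modulus less than $h/(2\sqrt2)<h/2-h/7$. Rounding therefore recovers $m_{p'}-m_p$ unless the Gaussian has modulus at least $h/7$. This has probability at most $\exp(-Nh^2/(196\sigma^2))$. A union bound over a spanning tree of the cells completes the proof. ∎

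## 6. Proofs

We repeatedly use the following standard isoperimetric inequality.

**Lemma 1.** *Let $W$ be a box of cells with longest side $s$. If a binary array $v$ takes each value at least $\mu$ times in $W$, then $F(v;W)\ge2\mu/s$.*

*Proof.* Join each ordered pair of cells by correcting the coordinates in order. Each adjacent pair lies on at most $s|W|/2$ of these paths. At least $\mu|W|$ paths have endpoints with different values. ∎

### 6.1. The binary rule

**Proof of Proposition 3.** Only cells in rows $t<T$, and cubes meeting these rows, are considered. For a set $Z$, write $\nu(Z)=\sum_{p\in Z}\nu_p$.

*Step 1: Counters and active cubes.* In state $0$ a counter can only increase, and in state $1$ it can only decrease. Each change is at most $1$. By the switching rule,

$$0\le S_Q\le\theta_Q+2.\tag{2}$$

Before the first switch, and between consecutive switches, the counter moves by at least $\theta_Q$.

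An active cube remains active. Each cell lies in the histories of at most $6\cdot2^d=A/10$ cubes of a given side. If $n_\ell$ cubes of side $\ell$ ever become active, then

$$n_\ell\,\ell^d\le\nu/10.\tag{3}$$

*Step 2: The fold count.* Regard the cells with $t<0$ as owned by the root. Let $p\prec p'$ be adjacent cells with different outputs.

Suppose they have the same owner $Q$. Then $Q$ switched at some cell $r$ with $p\preceq r\prec p'$. For a given $r$, each axis-parallel line contains at most one such pair. A switch of a cube therefore accounts for at most $D\ell(Q)^d=DK\theta_Q$ pairs. The same bound holds for the root, because only the $n^d$ time lines and the $dn^{d-1}$ lines in the row of $r$ are involved. By Step 1, all switches together account for at most $DK\nu$ pairs.

Suppose the owners differ, and let $Q$ be one that is no larger than the other. Then $Q$ is a cube. Let $E_Q$ be the set of cells of $Q$ at which $Q$ is active. Exactly one of $p,p'$ lies in $E_Q$, since otherwise $Q$ would own both. The set $E_Q$ meets each axis-parallel line in an interval, so it has at most $2D\ell(Q)^d$ boundary pairs. By (3), this case accounts for at most $DK\nu/5$ pairs.

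Hence $F_T(u)\le2DK\nu$.

*Step 3: Transition cubes.* Fix $v$. For a cube $Q$ of side $\ell$, let $\chi(Q)$ be the majority value of $v$ on $Q-2\ell e_1$, with ties resolved to $0$. Call $Q$ a *transition cube* if $\ell<n$ and $\chi(Q)\ne\chi(\hat Q)$, where $\hat Q$ is its parent.

Both $Q-2\ell e_1$ and $\hat Q-4\ell e_1$ lie in the box

$$W(Q)=[t_Q-5\ell,\ t_Q-\ell)\times\hat q.$$

For a transition cube, Lemma 1 therefore gives

$$F(v;W(Q))\ge\ell^d/4.\tag{4}$$

Let $Z$ be the set of cells $p$ lying in a transition cube that is inactive at $p$. We claim that

$$\nu(Z)\le12(A+1)F_T(v).\tag{5}$$

Consider the transition cubes that are inactive at one of their own cells. For each such $Q$, let $r_Q$ be the last such cell, and put $Y_Q=\{p\in H(Q):p\preceq r_Q\}$. Inactivity gives

$$\nu(Y_Q)\le A\ell(Q)^d+1\le(A+1)\ell(Q)^d.$$

Divide these cubes into three classes according to $\log\ell(Q)$ modulo $3$. Scan each class by decreasing side and, for equal sides, by decreasing $r_Q$. Keep a cube if its box $W$ is disjoint from the boxes already kept in that class.

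Suppose that $Q'$, of side $\ell'$, is discarded because $W(Q')$ meets $W(Q)$, where $Q$ was kept and has side $\ell\ge\ell'$. Then

$$\hat q'\subset\hat q,\qquad t_{Q'}>t_Q-5\ell,\qquad t_{Q'}-5\ell'<t_Q-\ell.$$

If $\ell'=\ell$, the scanning order gives $r_{Q'}\preceq r_Q$. If $\ell'\le\ell/8$, then $t_{Q'}+\ell'<t_Q$, so again $r_{Q'}\preceq r_Q$. In both cases,

$$\{p\in Q':p\preceq r_{Q'}\}\subset Y_Q.$$

The sets $Y_Q$ of the kept cubes thus cover $Z$. Within a class their boxes are disjoint, so (4) gives $\sum\ell(Q)^d\le4F_T(v)$. Summing over the three classes proves (5).

*Step 4: Errors that disagree with the comparison array.* If $p$ is owned by a cube $Q$, put $\chi_p=\chi(Q)$. If it is owned by the root, let $\chi_p$ be the value of $\chi$ on the cube of side $n$ containing $p$. Write $\nu=\nu^{\ne}+\nu^{=}$, according to whether $y_p\neq\chi_p$ or $y_p=\chi_p$.

Suppose $y_p\ne\chi_p$. Follow the sequence consisting of $y_p$, $v_p$, and the values of $\chi$ on the successive cubes containing $p$, ending at $\chi_p$. Two consecutive terms differ. Since $\chi(\{p\})=v_{p-2e_1}$, and all cubes containing $p$ below its owner are inactive, one of the following holds:

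$$y_p\ne v_p,\qquad v_p\ne v_{p-2e_1},\qquad p\in Z.$$

The errors of the first kind total at most $J_T(v)$, and those of the second at most $2F_T(v)$. With (5), we obtain

$$\nu^{\ne}\le(12A+15)J_T(v).\tag{6}$$

*Step 5: The remaining errors.* The counter of a node is its total error with $y_p=1$ minus its total error with $y_p=0$. By (2), the contribution of a cube $Q$ to $\nu^=$ exceeds its contribution to $\nu^{\ne}$ by at most $\theta_Q+2$. By (3), these excesses total at most

$$\sum_\ell\frac{\nu}{10}\Big(\frac1K+\frac2{\ell^d}\Big)\le\frac\nu2.$$

For the root, divide the sequence of cubes of side $n$ into maximal runs on which $\chi$ is constant. The first run has $\chi=0$, and it has no excess because the counter starts at $0$ and stays nonnegative. By (2), each later run has excess at most $\theta_{\rm root}+2\le3n^d$.

By Lemma 1, each change of $\chi$ forces a fold count of at least $n^d/2$ in the union of the two corresponding shifted cubes. Each adjacent pair belongs to at most two such unions. There are thus at most $4F_T(v)/n^d$ later runs, and

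$$\nu^=\le\nu^{\ne}+\nu/2+12F_T(v).$$

It follows that $\nu\le4\nu^{\ne}+24F_T(v)$. By (6) and $A\ge120$,

$$\nu\le(48A+84)J_T(v)\le49A\,J_T(v).\qquad∎$$

### 6.2. The multiscale operator

**Proof of Theorem 1.** First let $n$ and $L$ be powers of two. Each block is filled once its $L$ rows have been seen, so the buffer is $L$. Since $f$ is bounded, only the zero array is feasible for large $|j|$, and the sum defining $m$ is finite.

Write $I_p=[a,a']$ and $x_\pm=\max\{\pm x,0\}$. Feasibility gives

$$\sum_{j>0}u^j_p\in[a_+,a'_+],\qquad\sum_{j>0}u_p^{-j}\in[a'_-,a_-].$$

Hence $m_p\in[a,a']$, and $m$ is admissible.

Round $T$ up to a multiple $T'\le T+L-1$ of $L$. All costs below refer to rows $t<T'$, and sums over blocks refer to rows $0\le t<T'$. For every admissible $m^*$, the array $[m^*]_j$ is feasible at level $j$, and

$$F(m^*)=\sum_{j\ne0}F([m^*]_j),\qquad F(m)\le\sum_{j\ne0}F(u^j).$$

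It therefore suffices to compare $u=u^j$ with an arbitrary feasible $v$ at one level.

By construction,

$$g_P(c)=\min g_P+2DL^dw_P|c-y_P|.\tag{7}$$

The triangle inequality across block faces gives

$$F(u)\le L^dF(U)+\sum_Pg_P(U_P)\le2DL^dJ(U)+\sum_P\min g_P.\tag{8}$$

Let $V_P$ be a majority value of $v$ on $P$. If $e$ is an end of an axis-parallel line $\Gamma$ in $P$, then

$$|v_e-V_P|\le F(v;\Gamma)+\frac1L\sum_{p\in\Gamma}|v_p-V_P|.$$

Lemma 1 gives $\sum_{p\in P}|v_p-V_P|\le LF(v;P)/2$. Summing over all lines and both ends, we obtain

$$\partial_P(v,V_P)\le(D+2)F(v;P).$$

Consequently,

$$\sum_P\min g_P\le\sum_Pg_P(V_P)\le(D+3)F(v),\qquad L^dF(V)\le(D+2)F(v),$$

where the last bound again uses the triangle inequality across faces. Together with (7), these give $L^dJ(V)\le C_DF(v)$.

Proposition 3 on the block lattice gives $J(U)\le C_D(1+\log(n/L))J(V)$. Substitution in (8) proves the bound.

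For general $n$ and $L$, note that the argument applies to any uniformly bounded family of nonempty integer intervals. Reflection multiplies the optimum by at most $2^d$, and restriction does not increase the fold count. The two roundings add at most $2$ to $\log(n/L)$. ∎

### 6.3. Lower bounds

A *request rule with buffer $L$* receives a set $\mathcal X$ of cells in rows $0\le t<n$. It outputs a binary array $u$ on rows $t<n$ that equals $1$ on $\mathcal X$ and $0$ for $t<0$. Row $t$ of $u$ may depend only on the requests in rows up to $t+L-1$.

**Lemma 2 (Nested requests).** *Let $L\le n/2$. For every request rule there are a set $\mathcal X$ and cubes $Q_i$ of side at least $2L$, lying in rows $0\le t<n$ and covering $\mathcal X$, such that*

$$F_n(u)>0,\qquad F_n(u)\ge c_D\log(n/L)\sum_i\ell(Q_i)^d.$$

*Proof.* Put $R=2^{D+1}$ and $\ell_j=2LR^j$. Let $k$ be the largest integer with $\ell_k\le n$. We build a tree of cubes with top cube $[0,\ell_k)^D$.

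Divide a cube of side $\ell_j$, $j\ge1$, into subcubes indexed by $\{0,\dots,R-1\}^D$. Its *children* are the subcubes whose indices are all odd. There are $(R/2)^D=2R^d$ of them. The cubes of side $\ell_0$ are the leaves.

Write $Q^-=Q-\ell(Q)e_1$. Call a cube of the tree *live* if $u$ has mean at most $1/2$ on $P^-$ whenever $P$ is that cube or one of its ancestors. Let $\mathcal X$ consist of the last $L$ rows of every live leaf.

This defines $\mathcal X$ row by row. Indeed, whether a leaf $Q$ is live depends on outputs in rows before $t_Q$, and hence on requests in rows up to $t_Q+L-2$. The requests of $Q$ begin only in row $t_Q+L$. The top cube is live.

Define the *corridor*

$$G(Q)=Q^-\cup\big(Q\setminus\text{the children of }Q\big).$$

The sets $Q\setminus\text{children}$ are pairwise disjoint. So are the sets $Q^-$, because for every child $P$ of $Q$, the set $P^-$ is a distinct subcube of $Q$ that is not a child. Each cell therefore lies in at most two corridors.

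If $Q$ has side $\ell_j$ with $j\ge1$, its corridor is a face-connected union of cubes of side $\ell_{j-1}$. To see this, start from a subcube with an even index. Move its other indices to $0$, and then move that index to $0$. Since $D\ge2$, no child is met. The subcube reached is adjacent to $Q^-$.

Call a live cube *paying* if it is a leaf or has a child that is not live.

- For a live leaf $Q$, at least half of $Q^-$ has value $0$ and at least half of $Q$ has value $1$. Lemma 1 gives $F(u;G(Q))\ge\ell_0^d/2$.
- For a paying cube $Q$ of side $\ell_j$, $j\ge1$, some subcube of $Q^-$ has mean at most $1/2$, while $P^-$ has mean greater than $1/2$ for some child $P$. By connectedness, two adjacent subcubes of the corridor have means at most $1/2$ and greater than $1/2$, respectively. Lemma 1 gives $F(u;G(Q))\ge\ell_j^d/(2R^d)$.

Let $\Lambda_j$ and $\Pi_j$ be $\ell_j^d$ times the numbers of live and paying cubes of side $\ell_j$, respectively. A live cube that does not pay has $2R^d$ live children. Thus

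$$\Pi_0=\Lambda_0,\qquad\Pi_j\ge\Lambda_j-\Lambda_{j-1}/2\quad(j\ge1).$$

Summing over corridors yields

$$F_n(u)\ge\frac1{4R^d}\sum_{j=0}^k\Pi_j\ge\frac1{8R^d}\sum_{j=0}^k\Lambda_j\ge\frac{k+1}{8R^d}\min_j\Lambda_j.$$

Since $\Lambda_k>0$, we have $F_n(u)>0$. The live cubes of any one side cover $\mathcal X$, so we take a side minimizing $\Lambda_j$. Finally, $\log(n/L)\le(D+2)(k+1)$. ∎

To construct inputs, fix a Schwartz function $\phi\ge0$ with spectrum in $(-1,1)$ and $\phi(x)<\phi(0)=1$ for $x\ne0$. For example, square a normalized function whose Fourier transform is smooth, even, nonnegative and supported in $(-1/2,1/2)$. Put $\Phi(x)=\prod_i\phi(\Omega_{\min}x_i)$.

**Lemma 3 (Bandlimited realization).** *Let $j_{\max}=\lceil2\lambda/h\rceil-1$. For every set $\mathcal X$ of cells in rows $0\le t<T$, some $f\in\mathcal C$ has $I_p=\{1,\dots,j_{\max}\}$ on $\mathcal X$ and $I_p=\{0,\dots,j_{\max}\}$ on the other cells of these rows.*

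*Proof.* By the Weierstrass theorem, there is a real polynomial $g$ that is positive at the centers of the cells in $\mathcal X$, and negative on the closures of the other cells and at all cell corners in these rows. Fix $a\in(0,1)$ with $\Phi(ax)>0$ on the closure of these rows, and set

$$f(x)=\lambda\Phi(a'x)+\epsilon\,g(x)\Phi(ax).$$

Choose $\epsilon>0$ small, and then $a'>0$ much smaller. The function $f$ is bandlimited and $\|f\|_\infty\le\lambda+O(\epsilon)$, so $f\in\mathcal C$.

On these rows, $f$ is as close to $\lambda$ as we wish. Its infimum on every cell is below $\lambda$, and its supremum exceeds $\lambda$ exactly on the cells of $\mathcal X$. This gives the stated intervals. ∎

**Proof of Theorem 2.** Apply Lemma 3 with $T=n+L-1$. An encoder then induces the request rule $u=\mathbb 1_{m\ge1}$, and $F_n(m)\ge F_n(u)$. Take $\mathcal X$ and the cubes $Q_i$ from Lemma 2. The indicator of $\bigcup_iQ_i$ is admissible in rows $t<n+L-1$, so

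$$F^*_{n+L-1}\le2D\sum_i\ell(Q_i)^d.$$

The theorem follows. ∎

**Proof of Theorem 3.** Decreasing $\delta$ if necessary, assume that $\delta\le h/3$ and that (1) holds for the norm $\lambda+2\delta$. Given $\mathcal X$, set

$$\tilde f(x)=\beta(x)\Big[\lambda-2\delta+4\delta\Big(1-\frac{\operatorname{dist}_\infty(x,\mathcal X)}{L_0B}\Big)_+\Big].$$

Here $\beta$ is a fixed compactly supported cutoff with values in $[0,1]$, equal to $1$ on rows $0\le t<n+L$. We take it to vary so slowly that $\tilde f$ has Lipschitz constant at most $5\delta/(L_0B)$.

Let $f=\tilde f*\Phi/\|\Phi\|_1$. Then $f\in\mathcal C$. The first absolute moment of the kernel is at most a constant times $1/\Omega_{\min}$, so a suitable $C_D$ in the definition of $L_0$ gives $\|f-\tilde f\|_\infty\le\delta$.

On these rows the residual $1$ is always allowed. A positive residual is required on $\mathcal X$, and $0$ is allowed on cells more than $L_0$ cells away from $\mathcal X$. The values of $\tilde f$ in a row depend only on requests at most $L_0$ rows later. Thus $\mathbb 1_{m\ge1}$ is a request rule with buffer $L+L_0$.

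Apply Lemma 2 with this buffer, and enlarge each covering cube by $L_0$ cells in every direction. Its side at most doubles. The indicator of the union, restricted to the sensor and to $t\ge0$, is admissible in rows $t<n+L-1$. Its fold count is at most $2^DD\sum_i\ell(Q_i)^d$, which proves the theorem. ∎

**Proof of Proposition 2.** (a) The operator of [3] starts band $b$ with residual $hM_b$, where

$$M_b=\big\lfloor(\inf f+\lambda)/h\big\rfloor-1$$

and the infimum is over the cross-section of the band at $x_1=0$. It folds by $\pm h$ whenever the output in that band reaches $\pm\lambda$.

Put $M=\lceil\lambda/h\rceil-2\ge0$ and $f(x)=-\alpha\Phi(x-x^0)$, where $\alpha$ is slightly larger than $\lambda-hM$. Then $f\in\mathcal C$. Place $x^0$ on the axis of one band, with $x_1^0$ large and $\phi(-\Omega_{\min}x^0_1)\ne0$. Since the zeros of $\phi$ are isolated, every initial infimum is small and strictly negative. Hence $M_b=M$ in all bands.

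The output $f-hM$ reaches $-\lambda$ only in the band containing $x^0$. After one fold, the output in that band stays in $(-\lambda,h]$, so it never folds back. The seam is therefore permanent. On the other hand, $f$ vanishes at infinity, so the zero residual is allowed in all late rows and $F_T^*$ is bounded.

(b) Use Lemma 3 on rows $t<T+L-1$. With no requests the optimum is $0$, so an encoder of finite ratio outputs $0$ in rows $t<T$. Now request every cell of one band. The other bands see the same intervals and still output $0$, so $F_T(m)\ge T$. The array equal to $1$ for $t\ge0$ has fold count $n^d$. Letting $T\to\infty$ gives a contradiction. ∎

## 7. Conclusion

Hysteresis is exactly optimal for a single band. For $D\ge2$ and deterministic, comparator-based encoders, we showed that

- treating the bands independently has unbounded cost in fold area;
- the unavoidable cost of a buffer of $L\le n/2$ rows is a factor $\Theta(\log(n/L))$;
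- a hierarchy of hysteresis elements attains this factor and permits noise-robust recovery.

Several questions remain.

1. Our lower bounds concern deterministic encoders. The optimal ratio with random dither is not determined here.
2. The constants are large and grow exponentially with $D$. We have not optimized them or tested the operator numerically.
3. The fold count gives equal weight to resets and seams. Hardware with folding transients [2, 7] may call for different weights.
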